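\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\wmax}{w^{(r,\mathsf{max})}_n}
\newcommand{\pmin}{p_{\mathsf{min}}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathsf{rms}}}

\begin{document}

\title{Simplifying and Correcting the Stationarity Bound for Vertical
Federated Learning in Dynamic Edge/Fog Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Wang, Chiang, and Poor, a stationarity bound
for vertical federated learning (VFL) with device entries, device exits, and
heterogeneous local training. As printed, the theorem is false: it fails by an
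arbitrarily large factor on a static network with a convex loss and exact
gradients. It therefore cannot be proved at its stated strength, and we give a
short proof of a corrected version. The proof views each global round as a
single gradient step with a second-order error. Three estimates then yield a
weighted stationarity bound that is separable over rounds and devices, has
smaller constants than the weighted inequality in the original argument, and
needs neither the gradient-drift lemma nor the Lambert $W$ condition. The
printed inequality follows up to an explicit factor. Without device failures,
if the effective step sizes lie within a ratio $c$ of one another, this factor
is $c/2$ and cannot be improved. In that setting, the printed inequality is
thus valid for all instances exactly when $c\le2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In vertical federated learning (VFL), each device holds some of the features
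of a common set of samples and trains one block of a joint
model~\cite{liu,flex}. To save communication, a device takes several local
steps between synchronizations, reusing one mini-batch and keeping the other
blocks frozen. In edge/fog networks, the number of these steps, the learning
rate, and the local optimizer vary across devices and over time, and devices
may join or leave.

Wang, Chiang, and Poor~\cite{wcp} control such a network by minimizing a
convergence bound together with energy costs. Their Theorem~1 bounds the sum of
squared partial gradients by an expression with one term per device and global
round. Its proof combines a lemma on the drift of local gradients, a descent
calculation, and a case analysis of three optimizers. Two further steps then
produce the printed formula:
\begin{itemize}
\item \textbf{Removal of Weights.} An inequality $\sum_i a_ix_i\le\sum_i b_i$
is converted into $\sum_i x_i\le\sum_i b_i/a_i$. This inference is invalid
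when the weights $a_i$ differ, and here they are proportional to the devices'
local iteration counts and learning rates.
\item \textbf{Insertion of Survival Probabilities.} Each iteration count
$\tau$ is replaced by $p\tau$, with $p$ a survival probability. However,
averaging over a random failure turns a term $\tau^2$ into $p\tau^2$, rather
than $p^2\tau^2$.
\end{itemize}
We ask which part of the theorem survives, and how little is needed to prove
it.

\subsection{Outline and Summary of Contributions}
Sec.~\ref{sec:related} credits earlier work, Sec.~\ref{sec:model} fixes the
model, Sec.~\ref{sec:theory} states the results, and Sec.~\ref{sec:conclusion}
concludes. The appendices contain complete proofs, which use no result
of~\cite{wcp}. Our contributions are the following:
\begin{itemize}
\item \textit{A Short Convergence Proof:} We prove a separable, weighted
stationarity bound in three estimates (Theorem~\ref{thm:main}). It allows
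adaptive schedules, entries, and correlated failures, and it does not require
the learning rates to be small relative to the smoothness constants.
\item \textit{Elementary Treatment of Local Optimizers:} A pairing argument
and Bernoulli's inequality replace the case analysis of~\cite{wcp}
(Lemma~\ref{lem:weights}). The range of the momentum parameter grows from
$0<\rho<0.284\ldots$ to $0<\rho<1$.
\item \textit{Range of Validity of the Printed Bound:} We disprove the printed
inequality (Proposition~\ref{prop:counter}) and recover it with a correction
factor. The factor is optimal in the absence of failures, and its dependence on
the survival probability has the optimal order in our failure model.
\end{itemize}

\section{Related Work}
\label{sec:related}

\subsection{Convergence of VFL with Local Updates}
Liu et al.~\cite{liu} analyzed parallel block coordinate descent with several
local steps on one mini-batch. The closest predecessor of~\cite{wcp}, and of
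this paper, is Flex-VFL by Castiglia, Wang, and Patterson~\cite{flex}. It
represents local optimizers by gradient weights, an idea due to Wang et
al.~\cite{fednova}, and its Theorem~1 bounds the same weighted sum of squared
gradients that we use. That theorem does not assume bounded gradients, and its
error term involves only the gradient variance. In these respects it is
stronger than ours. On the other hand, it requires full participation and small
learning rates, and it rests on a separate lemma for the squared drift of local
gradients. We work under the bounded-gradient assumption of~\cite{wcp}, where
it suffices to estimate the mean displacement of each block over a round.

\subsection{Gradient Methods with Errors}
Our ingredients are classical. Regarding a cycle of small updates as one
gradient step with a second-order error is the standard approach to incremental
gradient methods; see Bertsekas and Tsitsiklis~\cite{bt} and
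Solodov~\cite{solodov}. Bounding local displacements through the second moments
of the gradients is standard for local stochastic gradient descent (SGD); see
Stich~\cite{stich} and Yu, Yang, and Zhu~\cite[Lemma~1]{yyz}. Our contribution
is to apply these ideas to the theorem of~\cite{wcp} and to determine the
correction that it needs.

\section{System Model and Preliminaries}
\label{sec:model}

We describe the network in Sec.~\ref{ssec:network}, local training in
Sec.~\ref{ssec:vfl}, and entries and failures in Sec.~\ref{ssec:dynamic}. The
notation largely follows~\cite{wcp}.

\subsection{Network Properties}
\label{ssec:network}
Training lasts for global rounds $r=0,\dots,R-1$. Round $r$ has a finite,
nonempty set $\mathcal N^r$ of $N^r$ active devices, among which we count the
server. We abbreviate $\sum_{r=0}^{R-1}\sum_{n\in\mathcal N^r}$ by
$\sum_{r,n}$. Device $n$ owns the block $\bt_n$ of the parameter vector $\bT$,
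and $\nabla_n$ is the gradient with respect to that block. The global loss
$F=\frac1X\sum_{i=1}^X\ell_i$ is nonnegative. We write $\bT^r$ for the
parameters at the start of round $r$, with $\bT^0$ fixed, and $\E_r$ for
expectation given the history up to that time. The active set and all
hyperparameters of round $r$ may be arbitrary functions of this history.

\subsection{VFL Mechanics}
\label{ssec:vfl}
One mini-batch is drawn in each round. Starting from its block $\bt_n^{(r,0)}$
of $\bT^r$, device $n$ takes $\tau_n^r\ge1$ steps with learning rate
$\eta_n^r>0$. Let $g_n^{(r,q)}$ be the mini-batch average of $\nabla_n\ell_i$,
evaluated at $\bT^r$ with the $n$-th block replaced by the local iterate
$\bt_n^{(r,q)}$. The local optimizer has weights $w_n^{(r,q)}\ge0$,
$0\le q<\tau_n^r$, with mean $\overline w_n^r$ and maximum $\wmax$. The
optimizers considered in~\cite{wcp} are:
\begin{itemize}
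\item standard SGD, with $w_n^{(r,q)}=1$;
\item proximal SGD, with $w_n^{(r,q)}=(1-\eta_n^r\mu)^{\tau_n^r-1-q}$ and
$0<\eta_n^r\mu<1$;
\item SGD with momentum, with $w_n^{(r,q)}=(1-\rho^{\tau_n^r-q})/(1-\rho)$ and
$0<\rho<1$.
\end{itemize}
We only use that, for $0\le q\le\tau_n^r$,
\begin{equation}\label{eq:local}
\bt_n^{(r,q)}=\bt_n^{(r,0)}-\eta_n^r\sum_{s<q}b_{q,s}\,g_n^{(r,s)},
\qquad 0\le b_{q,s}\le\wmax,\qquad b_{\tau_n^r,s}=w_n^{(r,s)}.
\end{equation}
The update rule~\cite[Eq.~(10)]{wcp} is the case $b_{q,s}=w_n^{(r,s)}$. The
usual proximal and momentum recursions are the cases
$b_{q,s}=(1-\eta_n^r\mu)^{q-1-s}$ and $b_{q,s}=(1-\rho^{q-s})/(1-\rho)$. We
summarize a round by its total step size and an upper bound for it:
\begin{equation}\label{eq:Hh}
H_n^r=\tau_n^r\eta_n^r\overline w_n^r\ \le\ h_n^r=\tau_n^r\eta_n^r\wmax .
\end{equation}

\subsection{Dynamic Network Environment}
\label{ssec:dynamic}
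As in~\cite{wcp}, a Bernoulli trial decides whether a device fails in a round,
and the work of a failed device is discarded. Thus
\begin{equation}\label{eq:global}
\bt_n^{(r+1,0)}=\bt_n^{(r,0)}
+\beta_n^r\big(\bt_n^{(r,\tau_n^r)}-\bt_n^{(r,0)}\big),
\qquad \beta_n^r\in\{0,1\},\qquad \E_r\beta_n^r=p_n^r>0,
\end{equation}
while inactive blocks stay fixed. Given the history, the trials are independent
of the mini-batch, but they may depend on one another. A failed device may exit
for good or, after a link failure, remain active. The choice made
in~\cite{wcp} is $p_n^r=\exp(-(r_n^A)^{k_n})$, where $k_n>0$ and $r_n^A$ is the
first round in which $n$ is active. It gives $p_n^r=1$ for devices present from
round $0$.

An entry enlarges the model between two rounds, and $F$ always denotes the loss
of the current model. We take the enlargement to preserve the value of the
loss, as happens when the new server weights start at zero. The telescoping sum
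in~\cite{wcp} uses this convention implicitly. If entries can raise the loss,
the expected sum of these increases must be added to $F(\bT^0)$ in our bounds,
and the proof is otherwise the same.

\section{Theoretical Results}
\label{sec:theory}

We use three of the four assumptions of~\cite{wcp}, for all $r$ and
$n\in\mathcal N^r$.

\begin{assumption}[Smoothness]\label{as:smooth}
In round $r$, each $\nabla\ell_i$ is $L^r$-Lipschitz and each $\nabla_n\ell_i$
is $L_n^r$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Gradients]\label{as:bounded}
We have $\Vert\nabla_nF\Vert\le Q_n$, and
$\E_r\Vert g_n^{(r,q)}\Vert^2\le Q_n^2$ for $0\le q<\tau_n^r$.
\end{assumption}

\begin{assumption}[Unbiased Gradients]\label{as:unbiased}
At the first local step, $\E_r\,g_n^{(r,0)}=\nabla_nF(\bT^r)$.
\end{assumption}

The fourth assumption bounds the variance of the stochastic gradients by
$\sigma_n^2$. We need $\sigma_n$ and $L_n^r$ only to state the bound
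of~\cite{wcp}. In the notation~\eqref{eq:Hh}, its coefficients are
\begin{equation}\label{eq:ups}
\upsilon_n^r=\frac1{p_n^r\,(H_n^r-h_n^r/2)},\qquad
\Upsilon_n^r=(p_n^rh_n^r)^2\Big[(L_n^r)^2\eta_n^r\wmax+L^r\Big],
\end{equation}
and its two sides are
\begin{equation}\label{eq:GB}
\mathsf G=\sum_{r,n}\Vert\nabla_nF(\bT^r)\Vert^2,\qquad
\mathsf B=\sum_{r,n}\upsilon_n^r
\left[\frac{F(\bT^0)}{RN^r}+2(Q_n^2+\sigma_n^2)\Upsilon_n^r\right].
\end{equation}
Theorem~1 of~\cite{wcp} asserts that $\mathsf G\le\mathsf B$ whenever
$\eta_n^r<1/(2\tau_n^r\mu)$ and
$\rho<\exp\big(W_{-1}(-\frac1{2\sqrt e})+\frac12\big)$, where $W_{-1}$ is the
lower branch of the Lambert function. We read this assertion as
$\E\mathsf G\le\E\mathsf B$, since its proof averages over mini-batches, and we
call it the \emph{printed inequality}. The two conditions serve to make
$\upsilon_n^r$ positive, and the second is unnecessary.

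\begin{lemma}[Positivity of the Coefficients]\label{lem:weights}
We have $\overline w_n^r>\wmax/2$, and hence $0<\upsilon_n^r<\infty$, for
standard SGD, for proximal SGD with $\eta_n^r<1/(2\tau_n^r\mu)$, and for SGD
with any momentum $0<\rho<1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

We may therefore regard $1/\upsilon_n^r$ as an effective step size. We say that
a schedule has \emph{spread at most $c$} if there is a constant $v>0$ such
that, almost surely, $v\le\upsilon_n^r\le cv$ for all $r$ and
$n\in\mathcal N^r$. Both a large spread and a small survival probability can
invalidate the printed inequality.

\begin{proposition}[Failure of the Printed Inequality]\label{prop:counter}
There are instances with a convex loss, standard SGD, and exact gradients
($\sigma_n=0$) that satisfy Assumptions~\ref{as:smooth}--\ref{as:unbiased} and
behave as follows.
\begin{enumerate}
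\item[(i)] For any $c\ge1$ and $0<\kappa<c/2$, there is a static network with
$p_n^r\equiv1$, spread at most $c$, and $\mathsf G>\kappa\mathsf B$. One
instance with six devices, $\eta_n^r\equiv10^{-3}$, and $\tau_n^r\in\{1,5\}$
has $\mathsf G=5000$ and $\mathsf B<4188$.
\item[(ii)] For any $0<p\le1$ and $R\ge1$, there is an instance with
$p_n^r\equiv p$, spread $1$, and $\mathsf B/\mathsf G=24p+1/(2pR)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

Part~(i) involves no randomness, entries, or exits, so it does not depend on
how these are modeled. The reason for the failure is that $\mathsf B$ assigns
each device an equal share of the initial loss, whereas the slowest device may
have to remove all of it. We next give the corrected theorem.

\begin{theorem}[Separable Stationarity Bounds]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:unbiased}, every schedule satisfies
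\begin{equation}\label{eq:main}
\E F(\bT^R)+\E\sum_{r,n}p_n^rH_n^r\Vert\nabla_nF(\bT^r)\Vert^2
\le F(\bT^0)+\E\sum_{r,n}p_n^rL^r(h_n^rQ_n)^2 .
\end{equation}
For any mixture of the optimizers in Lemma~\ref{lem:weights}, it follows that
\begin{equation}\label{eq:weighted}
\E\sum_{r,n}\frac{\Vert\nabla_nF(\bT^r)\Vert^2}{\upsilon_n^r}
\le\frac12\,\E\sum_{r,n}
\left[\frac{F(\bT^0)}{RN^r}+\frac{Q_n^2\Upsilon_n^r}{p_n^r}\right].
\end{equation}
If, in addition, the spread is at most $c$ and $p_n^r\ge\pmin>0$ throughout,
then
\begin{equation}\label{eq:unweighted}
\E\mathsf G\le c\,\max\left\{\frac12,\frac1{4\pmin}\right\}\E\mathsf B .
\end{equation}
In particular, the printed inequality holds whenever $c\le\min\{2,4\pmin\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

By Proposition~\ref{prop:counter}(i), the factor $c/2$ that
\eqref{eq:unweighted} gives for $\pmin\ge1/2$ is the best possible for every
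$c\ge1$. By Proposition~\ref{prop:counter}(ii), growth of order $1/\pmin$ is
also necessary in our model. We do not claim that the constant $1/4$ is
optimal. Devices that enter late have very small $p_n^r$ under the choice
of~\cite{wcp}, and for such networks the informative bound is~\eqref{eq:main}.

\begin{remark}[Comparison with the Original Argument]
Before the two steps discussed in Sec.~\ref{sec:intro}, Appendix~C
of~\cite{wcp} arrives at~\eqref{eq:main} for $p_n^r\equiv1$, but with the
weights $H_n^r-h_n^r/2$ and the errors $2(Q_n^2+\sigma_n^2)\Upsilon_n^r$. Our
weights are at least twice as large and our errors at most half as large.
Hence~\eqref{eq:main} contains that weighted inequality at full strength.
\end{remark}

\begin{remark}[Reuse of the Mini-Batch]
The local iterates depend on the mini-batch. The proof in~\cite{wcp} applies
its moment assumptions at these iterates, and Assumption~\ref{as:bounded}
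follows that convention. If $\E_r\Vert g_n^{(r,q)}\Vert^2\le Q_n^2$ is granted
only for $q=0$, then~\eqref{eq:local} and smoothness give
$\Vert g_n^{(r,q)}\Vert\le\Vert g_n^{(r,0)}\Vert
+(L^rh_n^r/\tau_n^r)\sum_{s<q}\Vert g_n^{(r,s)}\Vert$. By induction,
$\Vert g_n^{(r,q)}\Vert\le(1+L^rh_n^r/\tau_n^r)^q\Vert g_n^{(r,0)}\Vert$.
Thus~\eqref{eq:main} and~\eqref{eq:weighted} hold with $e^{L^rh_n^r}Q_n$ in
place of $Q_n$. If $L^rh_n^r\le1/3$, this at most doubles $Q_n^2$, so
that~\eqref{eq:unweighted} is unchanged for $p_n^r\equiv1$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under bounded gradients, a global round of VFL is a block gradient step with a
second-order error. This observation gives a short proof of a weighted
stationarity bound for dynamic networks, which retains the separability that
motivates~\cite{wcp}. Removing the weights costs a factor proportional to the
spread of the effective step sizes, and this cost is unavoidable. The
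convergence term optimized in~\cite{wcp} therefore need not bound the
unweighted sum of squared gradients for heterogeneous schedules. Our results do
not address the empirical performance of that method.

\appendices

\section{Proof of Lemma~\ref{lem:weights}}
\label{app:lemma}

\begin{proof}
We omit the indices $r$ and $n$. For standard SGD, all weights equal $1$. For
proximal SGD, the largest weight is $1$, and Bernoulli's inequality shows that
every weight is at least $1-\tau\eta\mu>1/2$. For momentum, the weights are the
numbers $u_j=1+\rho+\dots+\rho^{j-1}$ with $1\le j\le\tau$, and
\[
u_j+u_{\tau+1-j}\ge u_j+\rho^ju_{\tau+1-j}=u_{\tau+1}>u_\tau=w^{\mathsf{max}}.
\]
Averaging over $j$ gives $2\overline w>w^{\mathsf{max}}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:prop}

\begin{proof}
Let $\phi$ be the Huber loss, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$
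otherwise. It is convex and nonnegative, and $\phi'$ is $1$-Lipschitz with
$|\phi'|\le1$.

(i) Take $N\ge2$ scalar blocks and $F(\bT)=\phi(\theta_1)$. This is a VFL model
with one datum of label $0$, in which device $1$ has feature $1$, all other
features vanish, and the server adds up linear embeddings. The assumptions hold
with $L^r=L_n^r=Q_n=1$ and $\sigma_n=0$. Use a schedule that is constant in
time, with $\tau_1\eta_1=h$ and $\tau_n\eta_n=ch$ for $n\ne1$. Then
$\upsilon_1=2/h$ and $\upsilon_n=2/(ch)$ for $n\ne1$, so the spread is at most
$c$.

Start at $\theta_1=1+Rh$, so that $F(\bT^0)=Rh+1/2$. Every round lowers
$\theta_1$ by $h$, and the gradient stays equal to $1$. Hence $\mathsf G=R$.
Substituting $\Upsilon_n=(\tau_n\eta_n)^2(1+\eta_n)$ into~\eqref{eq:GB} gives
\begin{equation}\label{eq:ratio}
\frac{\mathsf B}{\mathsf G}
=\left(1+\frac1{2Rh}\right)\frac2N\left(1+\frac{N-1}c\right)
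+4\sum_n\tau_n\eta_n(1+\eta_n).
\end{equation}
With $h=N^{-2}$ and $R=N^3$, the right-hand side tends to $2/c<1/\kappa$ as
$N\to\infty$. The learning-rate condition of~\cite{wcp} holds for large $N$,
since $\tau_n\eta_n\to0$.

For the numerical instance, take $N=6$, $R=5000$, $\eta_n=10^{-3}$, $\tau_1=1$,
and $\tau_n=5$ for $n\ne1$. Then~\eqref{eq:ratio} equals $11/15+0.104104$, so
that $\mathsf B<4188$.\footnote{Other readings of the notation in~\cite{wcp} do
not remove the failure. Adding the server as a seventh summand with $\tau=5$,
without counting it in $N^r$, gives $\mathsf B<4654$. Inserting any numbers
$p_n^r\in[p,1]$ into $\mathsf B$ multiplies~\eqref{eq:ratio} by at most $1/p$,
so the inequality still fails for $c>2/p$.}

(ii) Take one scalar block, which remains active after a failure, and let
$F(\theta)=\phi(2\theta)$. The assumptions hold with $L^r=L_n^r=4$, $Q_n=2$,
and $\sigma_n=0$. Let $\tau=1$ and $\eta=1/2$, and start at $\theta=1/2$. Each
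successful round changes the sign of $\theta$, so $\mathsf G=4R$ for every
outcome of the trials. Since $\upsilon=4/p$, $\Upsilon=3p^2$, and
$F(\bT^0)=1/2$, we obtain $\mathsf B=2/p+96pR$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
Fix a round $r$ and omit it from the superscripts of local quantities. Write
$\Delta_n^q=\bt_n^{(r,q)}-\bt_n^{(r,0)}$, $\Delta_n=\Delta_n^{\tau_n}$, and
$\rms{Z}=(\E_r\Vert Z\Vert^2)^{1/2}$. Every coefficient $\eta_nb_{q,s}$
in~\eqref{eq:local} lies in $[0,h_n/\tau_n]$. The triangle inequality and
Assumption~\ref{as:bounded} therefore give
\begin{equation}\label{eq:step1}
\rms{\Delta_n^q}\le\frac q{\tau_n}\,h_nQ_n,\qquad 0\le q\le\tau_n .
\end{equation}
Consequently, the mean displacement is a gradient step up to second order:
\begin{equation}\label{eq:step2}
\big\Vert\E_r\Delta_n+H_n\nabla_nF(\bT^r)\big\Vert
\overset{(a)}{=}\Big\Vert\sum_{q<\tau_n}\eta_nw_n^q\,\E_r[g_n^0-g_n^q]\Big\Vert
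\overset{(b)}{\le}\frac{h_n}{\tau_n}\sum_{q<\tau_n}L\rms{\Delta_n^q}
\overset{(c)}{\le}\frac L2h_n^2Q_n,
\end{equation}
where $(a)$ uses~\eqref{eq:local} and Assumption~\ref{as:unbiased}, $(b)$
applies Assumption~\ref{as:smooth} to the mini-batch shared by $g_n^0$ and
$g_n^q$, and $(c)$ uses~\eqref{eq:step1} and $\sum_{q<\tau}q\le\tau^2/2$.

Integrating the $L$-Lipschitz gradient of $F$ along a segment gives
$F(\bT+D)\le F(\bT)+\langle\nabla F(\bT),D\rangle+\frac L2\Vert D\Vert^2$. We
apply this to the update~\eqref{eq:global}, whose blocks are $\beta_n\Delta_n$:
\begin{align}
\E_rF(\bT^{r+1})-F(\bT^r)
&\overset{(d)}{\le}\sum_{n\in\mathcal N^r}p_n
\Big[\big\langle\nabla_nF(\bT^r),\E_r\Delta_n\big\rangle
+\frac L2\rms{\Delta_n}^2\Big]\nonumber\\
&\overset{(e)}{\le}\sum_{n\in\mathcal N^r}p_n
\Big[-H_n\Vert\nabla_nF(\bT^r)\Vert^2+Lh_n^2Q_n^2\Big],\label{eq:step3}
\end{align}
where $(d)$ uses the orthogonality of distinct blocks, $\beta_n^2=\beta_n$, and
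the conditional independence of $\beta_n$ and $\Delta_n$, while $(e)$
uses~\eqref{eq:step1},~\eqref{eq:step2}, and $\Vert\nabla_nF\Vert\le Q_n$. Move
the negative terms to the opposite sides, so that every term is nonnegative.
Taking expectations and iterating over $r$ proves~\eqref{eq:main}.

The other two bounds follow by comparing coefficients. By
Lemma~\ref{lem:weights},~\eqref{eq:Hh}, and~\eqref{eq:ups},
\[
0<\frac1{\upsilon_n^r}\le\frac12p_n^rH_n^r,\qquad
p_n^rL^r(h_n^r)^2\le\frac{\Upsilon_n^r}{p_n^r}.
\]
Since $F\ge0$ and $\sum_{r,n}1/(RN^r)=1$, inequality~\eqref{eq:main}
implies~\eqref{eq:weighted}. Finally, if $v\le\upsilon_n^r\le cv$ and
$p_n^r\ge\pmin$, then
\[
\E\mathsf G
\le cv\,\E\sum_{r,n}\frac{\Vert\nabla_nF(\bT^r)\Vert^2}{\upsilon_n^r}
\le\frac c2\,\E\sum_{r,n}\upsilon_n^r
\left[\frac{F(\bT^0)}{RN^r}+\frac{Q_n^2\Upsilon_n^r}{\pmin}\right]
\le\frac c2\max\left\{1,\frac1{2\pmin}\right\}\E\mathsf B,
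\]
which is~\eqref{eq:unweighted}.
\end{proof}

\end{document}
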